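# A one-layer recurrent neural network converging to local minimizers of subanalytic programs without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty network of Li, Yan, and Wang (2015) approaches the set of Karush–Kuhn–Tucker (KKT) points when the active constraint gradients are linearly independent. That set may contain saddles and maximizers. Here the network is driven by a vanishing objective weight and a vanishing random bias, which depend on the problem only through its dimension and one sufficiently small scale factor. The data are assumed to be continuously differentiable and subanalytic, and the initial state lies in a compact sublevel set of the constraint violation with a noncritical level. We prove that, with probability one, a causal state converges to a single point. If the sublevel set contains no infeasible local minimizer of the violation, as is always true for low levels, this point is almost surely a local minimizer of the given problem. No constraint qualification, strict saddle property, isolation of solutions or genericity of the data is needed. If a local error bound holds at a feasible limit, the state is also feasible from some finite time on, and the limit is a KKT point. No convergence rate is claimed.

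**Keywords:** Recurrent neural network; Nonconvex optimization; Penalty function; Degenerate saddle point; Almost sure convergence

## 1. Introduction

This paper concerns the nonconvex program

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are continuously differentiable and the feasible region $\mathcal F$ is nonempty. An equality may be entered as two inequalities. The constraint violation is

$$V(x)=\sum_{i=1}^m\max\{0,g_i(x)\}.$$

Such programs must be solved online in applications like nonlinear predictive control (Yan & Wang, 2012). This motivates solvers that are simple dynamical systems and can be built as circuits.

Networks of this kind go back to Tank and Hopfield (1986). Forti, Nistri, and Quincampoix (2004) described nonsmooth penalty networks by differential inclusions. Bian and Xue (2009) and Bian and Chen (2014) treated nonconvex objectives over convex sets. Li, Yan, and Wang (2015) allowed nonconvex constraints in the network

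$$\dot x\in-\nabla f(x)-\sigma^{-1}\partial V(x). \tag{2}$$

Their Theorems 2 and 3 assume linearly independent active gradients and a small $\sigma$. They conclude that the state becomes feasible in finite time and that its distance to the KKT set tends to zero. These conclusions require a restriction on the initial state, such as closeness to $\mathcal F$; see Example 3. The underlying lower bound on the subgradients of the violation is studied as a constraint qualification by Abbasov (2026).

Convergence to a single point is known for quadratic programs (Forti, Nistri, & Quincampoix, 2006) and for subgradient flows of sufficiently regular subanalytic functions (Bolte, Daniilidis, & Lewis, 2007). Definable gradient flows are now even known not to oscillate (Do, Jentzen, & Kuckuck, 2026). In these results the limit is a critical point, which need not be a minimizer.

Noise excludes linearly unstable limits (Pemantle, 1990) and, for nonsmooth functions, active strict saddles (Bianchi, Hachem, & Schechtman, 2024; Davis, Drusvyatskiy, & Jiang, 2021). This yields local minimizers for generic problems, but does not exclude the degenerate saddles of a given problem. Anandkumar and Ge (2016) reach third-order critical points by using third derivatives. Global methods have guarantees of a different type. Annealed diffusions converge in distribution (Chiang, Hwang, & Sheu, 1987), while collaborative networks store and compare candidates and restart their states (Che & Wang, 2019).

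We keep the $n$ neurons of (2) and add two open-loop signals. Suppose that the data are subanalytic, that the state starts in a compact set $\mathcal D=\{V\le R\}$ with $R$ noncritical, and that the signals are small enough. Our results are as follows.

1. With probability one, the state converges to a single point (Theorem 2).
2. For a causal state, the limit almost surely minimizes $V$ locally, and minimizes $f$ locally among points of equal violation (Theorem 3). Causality is automatic if the gradients are locally Lipschitz.
3. If $V$ has no infeasible local minimizer in $\mathcal D$, this limit is a local minimizer of (1). No constraint qualification is needed, and infeasible saddles and maximizers of $V$ are allowed (Theorem 4).
4. Finite-time feasibility and the KKT conditions follow from an error bound at the feasible limit alone (Theorem 4).

To our knowledge, almost sure convergence to a single local minimizer, for a gradient system with a vanishing open-loop input and no nondegeneracy assumption, is new even for polynomials on a ball.

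Several ingredients are borrowed. Vanishing weights are used for hierarchical convex minimization by Attouch and Czarnecki (2010). Lemma 1 adapts an argument of Kurdyka (1998) to a family of functions. Theorem 1 builds on the dimension counts of Drusvyatskiy and Lewis (2013) and Drusvyatskiy, Ioffe, and Lewis (2016). Letting noise imitate a control is familiar in stochastic approximation (Benaïm, 1999).

Section 2 collects the tools, and Section 3 studies the penalty functions. Section 4 defines the network and proves the results above. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

The Clarke generalized gradient $\partial V(x)$ consists of the vectors $\sum_i\alpha_i\nabla g_i(x)$, where $\alpha_i=1$ if $g_i(x)>0$, $\alpha_i=0$ if $g_i(x)<0$, and $\alpha_i\in[0,1]$ otherwise (Clarke, 1983). If $U=\lambda V+h$ with $\lambda>0$ and $h\in C^1$, then $\partial U=\lambda\partial V+\nabla h$. This map is locally bounded and has a closed graph. Hence the *slope*

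$$|\partial U|(x)=\operatorname{dist}(0,\partial U(x))$$

is lower semicontinuous. Its zeros are the *critical points* of $U$.

**Proposition 1.** *Let $U$ be as above and let $y$ be a locally Lipschitz curve. For almost every $t$,*

$$\tfrac{d}{dt}U(y(t))=\langle v,\dot y(t)\rangle\quad\text{for all }v\in\partial U(y(t)).$$

*If $\dot y\in-\partial U(y)$, then $\|\dot y\|=|\partial U|(y)$ and $\frac d{dt}U(y)=-\|\dot y\|^2$ almost everywhere.*

**Proof.** The first assertion holds because $g_i\circ y$ and its positive part have zero derivative almost everywhere on $\{g_i\circ y=0\}$. If $-\dot y\in\partial U(y)$, it gives $\langle v,-\dot y\rangle=\|\dot y\|^2$ for every $v\in\partial U(y)$. Thus $-\dot y$ has least norm in $\partial U(y)$. □

**Definition 1.** A point $p$ is a *lexicographic local minimizer* if it is a local minimizer of $V$ and a local minimizer of $f$ on $\{x:V(x)=V(p)\}$.

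The feasible lexicographic local minimizers are exactly the local minimizers of (1).

**Definition 2.** The *error bound* holds at $p\in\mathcal F$ if $V(x)\ge\kappa\operatorname{dist}(x,\mathcal F)$ for some $\kappa>0$ and all $x$ near $p$.

We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets are definable, as are restrictions of continuous subanalytic functions to closed balls. Definability is preserved by first-order constructions, including closures, derivatives, infima and limits.

**Proposition 2** (see van den Dries & Miller, 1996).

(a) *A definable function on $(0,\delta)$ either vanishes near $0$ or is asymptotic to $cu^q$ as $u\downarrow0$, with $c\ne0$ and $q$ rational.*

(b) *A definable family of nonempty sets has a definable selection. If $S$ is definable and $z\in\operatorname{cl}S$, there is a $C^1$ definable arc $\gamma$ on $[0,1]$ with $\gamma(0)=z$ and $\gamma((0,1])\subset S$.*

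(c) *A definable set has a finite partition into definable $C^1$ manifolds. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, on which the function is $C^1$ and monotone.*

(d) *A nonempty definable set satisfies $\dim(\operatorname{cl}S\setminus S)<\dim S$. If all fibers of a definable map from $S$ onto $B$ have dimension at most (at least) $d$, then $\dim S$ is at most (at least) $\dim B+d$.*

The next statement is a form of the Łojasiewicz inequality.

**Proposition 3.** *Let $\varphi,\psi\ge0$ be definable functions on the same set, with $\varphi$ bounded. If $\psi(z_j)\to0$ always implies $\varphi(z_j)\to0$, then $\varphi\le M\psi^\beta$ for some $M,\beta>0$.*

**Proof.** Apply Proposition 2(a) to $u\mapsto\sup(\{0\}\cup\{\varphi(z):\psi(z)\le u\})$, which tends to zero with $u$. Where $\psi$ is bounded away from zero, use the boundedness of $\varphi$. □

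## 3. Penalty functions

The following assumptions hold throughout Sections 3 and 4.

**Assumption 1.** The functions $f,g_1,\dots,g_m$ are $C^1$ and subanalytic. For example, they may be real analytic, or $C^1$ and semialgebraic.

**Assumption 2.** For some $R,\mu>0$, the set $\mathcal D=\{V\le R\}$ is compact and $|\partial V|\ge\mu$ on $\{V=R\}$.

Put $L=\max_{\mathcal D}\|\nabla f\|$. By Proposition 3, each $\nabla g_i$ is Hölder continuous on a ball containing $\mathcal D$. If $v=\sum\alpha_i\nabla g_i(x)\in\partial V(x)$, then $\sum\alpha_ig_i(x)=V(x)$ and $\sum\alpha_ig_i(y)\le V(y)$. Consequently,

$$V(y)\ge V(x)+\langle v,y-x\rangle-\omega(\|y-x\|)\|y-x\|,\qquad x,y\in\mathcal D, \tag{3}$$

where $\omega(u)$ is a positive constant times a positive power of $u$.

We first need a gradient inequality that remains valid as the penalty grows.

**Lemma 1.** *Fix $c,c'\in\mathbb R$. Let $P_\sigma$ be either the constant family $V$ or the family $f+(V-c)/\sigma$. There are $\theta\in(0,1)$ and $\beta,\delta,M>0$ such that*

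$$|P_\sigma(x)-c'|^\theta\le M\big(|\partial P_\sigma|(x)+\sigma^\beta\big)$$

*whenever $\sigma\in(0,1]$, $x\in\mathcal D$ and $|P_\sigma(x)-c'|\le\delta$. For $P_\sigma=V$, the term $\sigma^\beta$ can be omitted.*

**Proof.** For $u\in[-1,1]$, define

$$w(\sigma,u)=\big(\sigma+\inf\{|\partial P_\sigma|(x):x\in\mathcal D,\ P_\sigma(x)=c'+u\}\big)^{-1},$$

with $w=0$ if the level set is empty. On each nonempty level set, select definably a point $\gamma_\sigma(u)$ with slope at most $1/w(\sigma,u)$. Differentiating $P_\sigma(\gamma_\sigma(u))=c'+u$ by Proposition 1 gives $w(\sigma,u)\le\|\gamma_\sigma'(u)\|$ almost everywhere on the domain of $\gamma_\sigma$.

The coordinates of $\gamma_\sigma$ are bounded and have a uniformly bounded number of monotone pieces. Therefore $\int_{-1}^1w(\sigma,u)\,du$ is bounded independently of $\sigma$.

The limit $w_0(u)=\lim_{\sigma\downarrow0}w(\sigma,u)\in[0,\infty]$ exists, is definable, and is integrable by Fatou's lemma. In particular, it is finite outside a finite set. Proposition 2(a) and integrability give

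$$w_0(u)+1\le M|u|^{-\theta}\qquad(0<|u|\le\delta)$$

for some $\theta,\delta\in(0,1)$ and $M\ge1$. For these $u$, the function

$$\sigma_0(u)=\sup\{s\in(0,1]:w(\sigma,u)\le w_0(u)+1\text{ for all }0<\sigma<s\}$$

is positive and definable. After decreasing $\delta$, we have $\sigma_0(u)\ge|u|^q$ for some $q\ge1$.

Now let $u=P_\sigma(x)-c'$ satisfy $0<|u|\le\delta$. If $\sigma<|u|^q$, then $|\partial P_\sigma|(x)+\sigma\ge|u|^\theta/M$. Otherwise $|u|^\theta\le\sigma^{\theta/q}$. The claim follows with $\beta=\theta/q$. For the constant family, let $\sigma\downarrow0$. □

**Remark 1.** This proof uses the compactness of $\mathcal D$ but not the bound $\mu$. It shows that the critical values of $V$ on a compact sublevel set have no accumulation point. Thus, if some positive sublevel set is compact, then for all small $R$ Assumption 2 holds and $\mathcal D\setminus\mathcal F$ contains no critical point of $V$. If $V$ is radially unbounded, Assumption 2 holds for every $R>0$ outside a discrete set, so any initial state can be covered. Assumption 2 is therefore not a constraint qualification.

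Next we fix the scales. Choose

$$0<\rho\le\min\Big\{1,\frac{\mu}{2(L+1)}\Big\}, \tag{4}$$

and for integers $k\ge16$ put

$$\sigma_k=\frac\rho k,\qquad \eta_k=\frac1{\ln k},\qquad r_k=\frac\rho{\ln\ln k},\qquad N_k=\big\lceil\sqrt{\ln k}\,\big\rceil .$$

For every $q>0$,

$$\sigma_k=o(\eta_k^q),\qquad \eta_k+N_k^{-1}=o(r_k^q),\qquad \sum_k2^{-nN_k}=\infty. \tag{5}$$

Given a vector $a$ in the unit ball, define

$$\ell(x)=\langle a,x\rangle,\qquad H_k=V+\sigma_kf+\sigma_k\eta_k\ell,\qquad s_k(x)=\frac{|\partial H_k|(x)}{\sigma_k\eta_k}.$$

The next theorem shows that the small linear term singles out finitely many candidate limits, even when (1) has a continuum of solutions.

**Theorem 1.** *For almost every $a$ in the unit ball, there are a finite set $\mathcal A\subset\{V<R\}$ of critical points of $V$ and constants $M,\beta>0$ such that, for all large $k$ and all $x\in\mathcal D$,*

$$\min\{1,\operatorname{dist}(x,\mathcal A)\}\le M\big(s_k(x)+\eta_k\big)^\beta. \tag{6}$$

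**Proof.** Partition $\mathcal D$ into definable $C^1$ manifolds on which every $g_i$ has constant sign. On a piece of dimension $d$, the gradients of the vanishing constraints are normal to the piece, so $\dim\partial V(x)\le n-d$. Hence the graph of $\partial V$ over $\mathcal D$ has dimension at most $n$. Define

$$\begin{aligned}
Z_0&=\{(\sigma,x,v):0<\sigma\le1,\ x\in\mathcal D,\ v\in\nabla f(x)+\sigma^{-1}\partial V(x)\},\\
\Gamma_0&=\{(x,v):(0,x,v)\in\operatorname{cl}Z_0\},\\
Z_1&=\{(\eta,x,b):0<\eta\le1,\ (x,\eta b)\in\Gamma_0\},\\
\Gamma_1&=\{(x,b):(0,x,b)\in\operatorname{cl}Z_1\}.
\end{aligned}$$

Proposition 2(d) gives successively $\dim Z_0\le n+1$, $\dim\Gamma_0\le n$, $\dim Z_1\le n+1$ and $\dim\Gamma_1\le n$. Therefore

$$\mathcal A=\{x:(x,-a)\in\Gamma_1\}$$

is finite for all $a$ outside a definable set of dimension less than $n$.

On $Z_0$ we have $\sigma(v-\nabla f(x))\in\partial V(x)$. Passing to the two limits shows that every point of $\mathcal A$ is critical for $V$. By Assumption 2, such a point satisfies $V<R$.

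Write $\bar d=\min\{1,\operatorname{dist}\}$, with $\bar d(\cdot,\emptyset)=1$. Compactness and Proposition 3 give $M_0>0$ and $\alpha\in(0,1]$ such that

$$\begin{aligned}
\bar d((x,v),\Gamma_0)&\le M_0\sigma^\alpha&&\text{on }Z_0\cap\{\|v\|\le2\},\\
\bar d((x,b),\Gamma_1)&\le M_0\eta^\alpha&&\text{on }Z_1\cap\{\|b\|\le3\},\\
\bar d(x,\mathcal A)&\le M_0\,\bar d((x,-a),\Gamma_1)^\alpha&&\text{on }\mathcal D.
\end{aligned}$$

It suffices to prove (6) when $s=s_k(x)\le1$. There is $v$ with $(\sigma_k,x,v)\in Z_0$ and $\|v/\eta_k+a\|=s$, so $\|v\|\le2$. For large $k$, the first inequality and (5) provide $(x',v')\in\Gamma_0$ within $\eta_k^2$ of $(x,v)$.

The vector $b=v'/\eta_k$ satisfies $\|b+a\|\le s+\eta_k$ and $\|b\|\le3$. The second inequality gives

$$\bar d((x,-a),\Gamma_1)\le\eta_k^2+s+\eta_k+M_0\eta_k^\alpha.$$

The third now yields (6) with $\beta=\alpha^2$. □

## 4. Model analysis

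The proposed network is

$$\dot x(t)\in-\sigma(t)\nabla f(x(t))-\partial V(x(t))+\xi(t),\qquad x(0)=x_0\in\mathcal D. \tag{7}$$

For constant $\sigma$ and $\xi=0$, this is (2) after a linear change of time.

The vector $a$ is drawn once, uniformly from the unit ball. Time is divided into rounds $k=16,17,\dots$, and $\sigma(t)=\sigma_k$ throughout round $k$. Each round has two parts.

- A *settling interval* $S_k$ has duration $T_k$, uniform on $[k^3,2k^3]$. Here $\xi=-\sigma_k\eta_ka$, so $\dot x\in-\partial H_k(x)$.
- A *probing interval* $\Pi_k$ has duration one and consists of $N_k$ equal slots. In slot $j$, $\xi=r_ku_{k,j}/\sqrt n$, where $u_{k,j}$ is uniform on $\{-1,1\}^n$.

All draws are independent. The total perturbation $e(t)=\xi(t)-\sigma(t)\nabla f(x(t))$ satisfies $\|e\|\le\mu/2$ in $\mathcal D$, by (4). Writing $\dot x=-v+e$ with $v\in\partial V(x)$, Proposition 1 gives

$$\tfrac d{dt}V(x)\le-\|v\|(\|v\|-\|e\|),\qquad \tfrac d{dt}V(x)\le\tfrac12\|e\|^2-\tfrac12\|\dot x\|^2. \tag{8}$$

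By the first inequality, $V$ decreases near $\{V=R\}$, so $\mathcal D$ is invariant. Solutions thus exist for all time (Aubin & Cellina, 1984, Chapter 2), and $e(t)\to0$. Invariance and existence also hold if the inputs are frozen at any of their values.

Solutions need not be unique for $C^1$ data, so we must exclude those that anticipate the signal.

**Definition 3.** A state is *causal* if it is constructed as follows. At the start of each settling interval or slot, a solution on $[0,\infty)$ with the current inputs frozen is selected measurably from the past and those inputs. It is followed until the interval or slot ends. The duration $T_k$ is drawn after the selection for $S_k$.

Causal states exist, because the solution sets are compact and depend upper semicontinuously on the initial point and inputs, and so admit Borel selections. If the gradients are locally Lipschitz, then (3) holds with linear $\omega$. In that case Gronwall's inequality gives uniqueness, and the unique state is causal.

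The next lemma will be applied at two different scales.

**Lemma 2.** *Let $U$ be as in Proposition 1. Suppose that $\dot y\in-\tau(\partial U(y)+\zeta(t))$ on a compact interval $J$, where $\tau,b>0$ and $\|\zeta\|\le b$. Let $c\in\mathbb R$, $\delta,\kappa>0$ and $\theta\in(0,1)$, and suppose that along $y$,*

$$|U-c|>\delta\quad\Longrightarrow\quad|\partial U|\ge\max\{2b,\kappa|U-c|^\theta\}.$$

*Then $J'=\{t\in J:|U(y(t))-c|\le\delta\}$ is an interval, possibly empty, and*

$$\int_{J\setminus J'}\|\dot y\|\,dt\le\frac6{\kappa(1-\theta)}\max_J|U(y)-c|^{1-\theta}.$$

**Proof.** Outside $J'$, write $\dot y=-\tau(v+\zeta)$ with $v\in\partial U(y)$. Then

$$\tfrac d{dt}U(y)\le-\tfrac\tau2\|v\|^2<0,\qquad\|\dot y\|\le\tfrac{3\tau}2\|v\|.$$

An excursion from $J'$ that returned to $J'$ would have equal values of $U$ at its endpoints, which is impossible. So $J'$ is an interval, and $J\setminus J'$ has at most two components. On each of them, integrate

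$$\|\dot y\|\le-3\kappa^{-1}|U(y)-c|^{-\theta}\tfrac d{dt}U(y).\qquad\square$$

We first prove convergence. This does not depend on the outcomes of the durations or the signs.

**Theorem 2.** *Under Assumptions 1 and 2 and (4), let $a$ be as in Theorem 1. For all values of the $T_k$ and $u_{k,j}$, every state of (7) converges to a point of $\mathcal A$.*

**Proof.** Below, $k$ is large and $C$ denotes constants independent of $k$.

*Step 1: visits near $\mathcal A$.* By Proposition 1, every solution of $\dot y\in-\partial H_k(y)$ in $\mathcal D$ satisfies $\int_0^\infty|\partial H_k|(y)^2\,dt\le C$. Hence

$$\operatorname{meas}\{t\ge0:s_k(y(t))>\eta_k\}\le C(\sigma_k\eta_k^2)^{-2}\le k^3/2. \tag{9}$$

Since $T_k\ge k^3$, Theorem 1 provides $t_k\in S_k$ and $p_k\in\mathcal A$ with

$$\|x(t_k)-p_k\|\le C\eta_k^\beta. \tag{10}$$

For a continuous function $\varphi$ and a time interval $J$, put

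$$\operatorname{rise}(\varphi,J)=\sup\{\varphi(x(t'))-\varphi(x(t)):t,t'\in J,\ t\le t'\}.$$

We use the following observation three times:

(∗) If the rises of $\varphi$ on $S_k$ and on $\Pi_k$ tend to zero, then $\varphi(x(t))$ converges.

Indeed, (10) then gives $\varphi(p_{k+1})\le\varphi(p_k)+o(1)$. As $\mathcal A$ is finite, $\varphi(p_k)$ is eventually nonincreasing, and hence eventually constant. On $[t_k,t_{k+1}]$, the value $\varphi(x(t))$ lies between $\varphi(p_{k+1})-o(1)$ and $\varphi(p_k)+o(1)$.

*Step 2: the violation converges.* Since $H_k$ is nonincreasing on $S_k$,

$$\operatorname{rise}(V,S_k)\le C\sigma_k. \tag{11}$$

The second inequality in (8) gives $\operatorname{rise}(V,\Pi_k)\to0$. By (∗), $V(x(t))$ has a limit $c_1$. Integrating the same inequality now gives $\int_{\Pi_k}\|\dot x\|^2dt\to0$. So the length travelled during $\Pi_k$ tends to zero, as does the rise of every continuous function there.

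*Step 3: the objective converges.* Lemma 1 gives $|\partial V|\ge\kappa|V-c_1|^\theta$ along the state for large $t$, with $\kappa>0$ and $\theta\in(0,1)$. Apply Lemma 2 on $S_k$ with

$$U=V,\qquad \tau=1,\qquad b=(L+1)\sigma_k,\qquad \delta=(2b/\kappa)^{1/\theta}.$$

We obtain an interval $S_k'\subset S_k$ on which $|V-c_1|\le C\sigma_k^{1/\theta}$. The length travelled during $S_k\setminus S_k'$ is at most $C\max_{S_k}|V(x)-c_1|^{1-\theta}$, which tends to zero.

Put $P_k=f+(V-c_1)/\sigma_k$. On $S_k'$ we have $P_k=f+o(\eta_k)$ by (5), and $P_k+\eta_k\ell$ is nonincreasing. Therefore

$$\operatorname{rise}(f,S_k)\le C\Big(\max_{S_k}|V(x)-c_1|^{1-\theta}+\eta_k\Big). \tag{12}$$

By (∗), $f(x(t))$ has a limit $c_2$.

*Step 4: the linear term converges.* On $S_k'$, the values of $P_k$ tend uniformly to $c_2$. Lemma 1 and (5) give $\vartheta\in(0,1)$ and $M'>0$ such that

$$|P_k-c_2|^\vartheta\le M'(|\partial P_k|+\eta_k)$$

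there. Put $\delta_k=(4M'\eta_k)^{1/\vartheta}=o(\eta_k)$. Whenever $|P_k-c_2|>\delta_k$, we have

$$|\partial P_k|\ge\frac3{4M'}|P_k-c_2|^\vartheta\ge3\eta_k.$$

Since $\dot x\in-\sigma_k(\partial P_k(x)+\eta_ka)$, Lemma 2 applies on $S_k'$ with $b=\eta_k$. It gives an interval $S_k''\subset S_k'$ on which $|P_k-c_2|\le\delta_k$. Together with Steps 2 and 3, it shows that the length travelled in round $k$ outside $S_k''$ tends to zero.

On $S_k''$, the function

$$Q_k=(P_k-c_2)/\eta_k+\ell$$

is nonincreasing along the state and equals $\ell+o(1)$. Thus $\operatorname{rise}(\ell,S_k)\to0$, and $\ell(x(t))$ converges by (∗).

*Step 5: the state converges.* By Step 4, the decrease of $Q_k$ over $S_k''$ tends to zero. As $Q_k$ differs from $H_k/(\sigma_k\eta_k)$ by a constant, Proposition 1 gives

$$\int_{S_k''}s_k(x(t))\|\dot x(t)\|\,dt\to0.$$

Fix $\varepsilon\in(0,1)$ smaller than a quarter of every distance between distinct points of $\mathcal A$. By (6), for large $k$ the function $s_k$ is bounded below by a positive constant on $\{x\in\mathcal D:\operatorname{dist}(x,\mathcal A)\ge\varepsilon\}$. So the total length travelled in this set during round $k$ tends to zero.

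For large $k$, the state therefore cannot cross the shell $\varepsilon\le\|x-p_k\|\le2\varepsilon$ during $[t_k,t_{k+1}]$. It stays within $2\varepsilon$ of $p_k$, and $p_{k+1}=p_k$. Since $\varepsilon$ is arbitrarily small, $x(t)$ converges. □

We now come to the main theorem. The probes are too weak to prevent convergence, but by (5) they are large enough to detect any descent arc at the limit.

**Theorem 3.** *Under Assumptions 1 and 2 and (4), fix $x_0\in\mathcal D$ and a causal state of (7). With probability one, $x(t)$ converges to a lexicographic local minimizer.*

**Proof.** Condition on a vector $a$ as in Theorem 1. Let $p\in\mathcal A$ fail to be a lexicographic local minimizer. By Theorem 2 and the finiteness of $\mathcal A$, it suffices to show that the event $x(t)\to p$ has probability zero. Recall that $p$ is interior to $\mathcal D$ and that $0\in\partial V(p)$.

*Step 1: a descent arc with small subgradients.* We construct a $C^1$ definable arc $(\gamma,w)$ on $[0,1]$ with

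$$\gamma(0)=p,\qquad w(0)=0,\qquad w(s)\in\partial V(\gamma(s)),$$

such that one of the following holds for all $s>0$:

- (I) $V(\gamma(s))<V(p)$;
- (II) $p$ is a local minimizer of $V$, $V(\gamma(s))=V(p)$ and $f(\gamma(s))<f(p)$.

Suppose that $p$ is a local minimizer of $V$. Proposition 2(b) gives an arc $\gamma$ as in (II). Its points near $p$ are also local minimizers of $V$, so we can take $w=0$ after shortening the arc.

Otherwise, choose $y_j\to p$ with $V(y_j)<V(p)$, and put $h_j=\|y_j-p\|$. Let $z_j$ minimize

$$V(z)+2\omega(2h_j)\|z-y_j\|\quad\text{over }\|z-y_j\|\le h_j.$$

By (3) with $x=p$ and $v=0$, this function is at least $V(p)$ on the boundary sphere. Thus $z_j$ is interior to the ball, $V(z_j)<V(p)$, and $|\partial V|(z_j)\le2\omega(2h_j)\to0$. So $(p,0)$ lies in the closure of

$$\{(z,v):z\in\mathcal D,\ V(z)<V(p),\ v\in\partial V(z)\},$$

and Proposition 2(b) gives an arc as in (I).

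After rescaling the parameter, we may assume that $\gamma$ lies in $\mathcal D$ and that $\|\gamma'\|,\|w'\|\le1/(8\sqrt n)$. Let $\varphi=V$ in case (I) and $\varphi=f$ in case (II). By Proposition 2(a), there is $q>0$ such that, for large $k$,

$$\varphi(p)-\varphi(\gamma(r_k))\ge r_k^q. \tag{13}$$

*Step 2: favorable rounds.* On $\Pi_k$, measure time by $t\in[0,1]$ and put $\Delta(t)=x(t)-\gamma(r_kt)$. Call round $k$ *favorable* if both of the following hold:

- $s_k(x)\le\eta_k$ at the end of $S_k$;
- at the start of every slot $j$, $u_{k,j}=-\operatorname{sign}\Delta$ coordinatewise, with $\operatorname{sign}0=1$.

Condition on the preceding rounds. By causality and (9), the first event has probability at least $1/2$ for all large $k$. Given everything before it, each $u_{k,j}$ takes the required value with probability $2^{-n}$. The conditional probability of a favorable round is therefore at least $2^{-1-nN_k}$.

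These bounds have a divergent sum by (5). The conditional Borel–Cantelli lemma (Williams, 1991, Theorem 12.15) shows that almost surely infinitely many rounds are favorable.

*Step 3: tracking the arc.* Suppose that $x(t)\to p$, and let round $k$ be favorable with $k$ large. By (6), $\|\Delta(0)\|\le C\eta_k^\beta$. Let $B>0$ bound $\|\dot\Delta\|$ in all rounds. Comparing $\Delta(t)$ with its value at the start of the current slot gives

$$\langle\xi(t),\Delta(t)\rangle\le-\frac{r_k}{\sqrt n}\|\Delta(t)\|+\frac{2Br_k}{N_k}.$$

Adding (3) to the same inequality with the points exchanged gives, for $v\in\partial V(x(t))$,

$$\langle v-w(r_kt),\Delta\rangle\ge-2\omega(\|\Delta\|)\|\Delta\|.$$

Moreover, $\|w(r_kt)\|+r_k\|\gamma'(r_kt)\|\le r_k/(4\sqrt n)$. Substitution in (7) yields

$$\frac12\frac d{dt}\|\Delta\|^2\le\Big(2\omega(\|\Delta\|)+L\sigma_k-\frac{3r_k}{4\sqrt n}\Big)\|\Delta\|+\frac{2Br_k}{N_k}. \tag{14}$$

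Put $d_k=C\eta_k^\beta+5B\sqrt n/N_k$. By (5), every positive power of $d_k$ is negligible compared with every positive power of $r_k$. In particular, $2\omega(2d_k)+L\sigma_k\le r_k/(4\sqrt n)$ for large $k$.

The right side of (14) is then negative when $d_k\le\|\Delta\|\le2d_k$. Hence $\|\Delta\|\le d_k$ throughout $\Pi_k$, and $S_{k+1}$ begins within $d_k$ of $\gamma(r_k)$.

*Step 4: the state cannot return.* By (10), at time $t_{k+1}\in S_{k+1}$ the state is within $O(d_k)$ of $p$. With (13), this gives

$$\operatorname{rise}(\varphi,S_{k+1})\ge r_k^q-O(d_k)\ge r_k^q/2. \tag{15}$$

In case (I), this contradicts (11) and (5).

In case (II), we have $c_1=V(p)$. The local minimality of $p$ and (11) give $0\le V(x)-c_1\le C(d_k+\sigma_k)$ on $S_{k+1}$. By (12),

$$\operatorname{rise}(f,S_{k+1})\le C\big((d_k+\sigma_k)^{1-\theta}+\eta_k\big)=o(r_k^q),$$

which again contradicts (15).

Thus $x(t)\to p$ allows only finitely many favorable rounds. By Step 2, this event has probability zero. □

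It remains to discuss feasibility.

**Theorem 4.** *Under the hypotheses of Theorem 3, let $x^*$ be the limit of the state. The following hold with probability one.*

(i) *If $V$ has no local minimizer in $\mathcal D\setminus\mathcal F$, then $x^*$ is a local minimizer of (1). This hypothesis holds for all sufficiently small $R$.*

(ii) *If $x^*\in\mathcal F$ and the error bound holds at $x^*$, then $x(t)\in\mathcal F$ for all sufficiently large $t$, and $x^*$ is both a local minimizer and a KKT point.*

(iii) *If $|\partial V|\ge\mu$ on all of $\mathcal D\setminus\mathcal F$, then the conclusions of (ii) hold, and $x(t)\in\mathcal F$ for every $t\ge2V(x_0)/\mu^2$.*

**Proof.** (i) This follows from Theorem 3 and Remark 1.

(ii) Let $x\notin\mathcal F$ be near $x^*$, and let $y$ be a nearest feasible point. By (3) and the error bound, every $v\in\partial V(x)$ satisfies

$$\|v\|\ge\kappa-\omega(\|x-y\|)\ge\kappa/2.$$

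Since $x(t)\to x^*$ and $e(t)\to0$, inequality (8) gives $\frac d{dt}V(x)\le-\kappa^2/8$ for almost every large $t$ with $V(x(t))>0$. Thus $V(x(t))$ reaches zero and remains zero.

By Theorem 3, $x^*$ is a local minimizer of (1). Comparing $x$ with $y$ as above, the error bound and the local Lipschitz continuity of $f$ show that $x^*$ locally minimizes $f+\lambda V$ for large $\lambda$. Hence $0\in\nabla f(x^*)+\lambda\partial V(x^*)$, which gives the KKT conditions.

(iii) By (4) and (8), $\frac d{dt}V(x)\le-\mu^2/2$ while $V(x)>0$. This gives the time bound. By Proposition 1, a solution of $\dot y\in-\partial V(y)$ starting at $y_0\in\mathcal D$ reaches $\mathcal F$ along a path of length at most $V(y_0)/\mu$. So the error bound holds on $\mathcal F$, and (ii) applies. □

**Corollary 1.** *Assume the hypotheses of Theorem 4(i). If every local minimizer of (1) is a KKT point, the state converges almost surely to a single KKT point. If every local minimizer is global, it converges almost surely to a single global solution.*

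The first condition holds under Guignard's constraint qualification, which is the weakest one making the KKT conditions necessary for all differentiable objectives (Gould & Tolle, 1971).

**Remark 2.** The hypothesis of Theorem 4(iii) is the subgradient bound that Li et al. (2015, Lemma 1) derive from linear independence. In that setting, finite-time feasibility is retained, and approach to the KKT set is strengthened to convergence to one local minimizer. Parts (i) and (ii) also cover degenerate constraints, feasible regions with empty interior, and infeasible critical points that are not local minimizers.

The costs are subanalyticity and a random input, and Examples 3 and 4 show that neither can simply be dropped. The signals decay very slowly, and the result is purely asymptotic. An efficient general guarantee should not be expected, since even approximating a local minimizer of a quadratic over a polytope is NP-hard (Ahmadi & Zhang, 2022).

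## 5. Illustrative examples

The examples are treated analytically. In each, $V$ is radially unbounded, so by Remark 1 any initial state is covered by a suitable choice of $R$ and $\rho$.

**Example 1 (a degenerate saddle).** Minimize $x^3$ subject to $x^2-1\le0$.

The assumptions of Li et al. (2015) hold. Yet every state of (2) starting in $(0,1)$ obeys $\dot x=-3x^2$ and converges to $0$, which is not a local minimizer. A small fixed perturbation need not help, because $x^3-\varepsilon x$ has a strict local minimizer near $0$. By Theorem 4, the state of (7) almost surely becomes feasible in finite time and converges to $-1$, the only local minimizer.

**Example 2 (no KKT point).** Minimize $x_1$ subject to $x_2^2-x_1^3\le0$ and $x_1^2+x_2^2-1\le0$.

The stationarity equations are

$$1-3\lambda_1x_1^2+2\lambda_2x_1=0,\qquad(\lambda_1+\lambda_2)x_2=0.$$

At a feasible point, the first forces $\lambda_1,x_1>0$. Complementarity then gives $x_2\ne0$, contradicting the second. Thus (2) has no feasible equilibrium for any $\sigma$.

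The feasible arcs $(t^2x_1,t^3x_2)$, $0\le t\le1$, show that the origin is the only local minimizer. At an infeasible point, $V$ can be decreased by reducing $|x_2|$ or, if $x_2=0$, by moving $x_1$ toward $[0,1]$. By Theorem 4(i), the state of (7) converges almost surely to the origin.

**Example 3 (randomness is needed).** Let $f=0$ and $g(x)=(x^2-1)^2-\frac14$.

The assumptions of Li et al. (2015) hold, but $0$ is an infeasible equilibrium of (2) for every $\sigma$. It is the only infeasible critical point of $V$, and it is a strict local maximizer. By Theorem 4, the state of (7) almost surely becomes feasible in finite time from each initial point, including $0$.

No deterministic input with $|\xi|\le1$ achieves this for all initial points. Since $V'(\pm\frac12)=\mp\frac32$, the half-lines $x>\frac12$ and $x<-\frac12$ are invariant. The initial points whose states enter them form two disjoint nonempty open sets. By connectedness, some state remains forever in $[-\frac12,\frac12]$, where $V\ge\frac5{16}$.

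**Example 4 (smoothness cannot replace subanalyticity).** Let $g(x)=x^2-1$, $x_0=0$ and $\rho\le\frac14$. Choose $f\in C^\infty$ with $f'>0$ away from $0$, and so flat at $0$ that $f'\le\eta_k/4$ on $[-3r_k,3r_k]$ for every $k$. The only local minimizer is $-1$.

With probability $\frac14$ we have $a\le-\frac12$. During $S_k$, the velocity on $[-3r_k,3r_k]$ is then at least $\sigma_k\eta_k/4$. Since $k^3\sigma_k\eta_k/4\ge3r_k$, a state that begins round $k$ at or above $-3r_k$ is nonnegative at the end of $S_k$. During $\Pi_k$ it stays at or above $-2r_k\ge-3r_{k+1}$. By induction, $\liminf x(t)\ge0$, so the conclusion of Theorem 3 fails.

## 6. Conclusion

For $C^1$ subanalytic programs, two small vanishing signals make a causal state of the one-layer penalty network converge almost surely to a single point, from any initial state in a compact noncritical sublevel set of the violation. The limit is a local minimizer of the program unless it is an infeasible local minimizer of the violation. No constraint qualification or nondegeneracy is required, and an error bound at a feasible limit gives finite-time feasibility. It remains open how fast the signals may decay while these conclusions persist.
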